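# Polyhedricity of the irreversibility constraint in space-time phase-field fracture and consequences for optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the space-time phase-field fracture model of Khimin, Lankeit, Steinbach and Wick, the time-integrated energy is minimized over phase-fields that do not increase in time. We ask whether this irreversibility constraint has curvature, and we prove that in the energy norm it has none. The cone of time-monotone functions is polyhedric in $L^2(0,T;H^1(\Omega))$, although it is not a lattice cone and its tangent cones are not determined pointwise. The proof combines a maximum principle for time primitives with a general criterion: a cone is polyhedric whenever its metric projection is subadditive for some closed vector order. Under a condition of Hill type, we deduce second order conditions that are necessary and sufficient for quadratic growth. If the Hessian is also coercive on the span of the critical cone, we obtain directional derivatives with respect to the load and a stationarity system for the optimal control problem with complementarity retained.

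**AMS:** 49J40, 49K27, 49K40, 74R10, 90C31

## 1 Introduction

Phase-field models [4] regularize the variational theory of brittle fracture [12]. The crack is described by a field $\varphi$ that equals one in sound material and zero in broken material. Since cracks do not heal, $\dot\varphi\le0$ is required. In optimal control this inequality is usually regularized. A penalized time-discrete model and its penalty limit are studied in [22, 23], second order conditions for the regularized control problem in [14], and a penalized space-time formulation in [18].

Khimin, Lankeit, Steinbach and Wick [17] keep the inequality. They minimize the time integral of the energy over nonincreasing $\varphi\in H^1(0,T;H^2(\Omega))$ and apply the theory of Maurer and Zowe [19, 20]. Two obstacles remain. First, their second order necessary condition covers only feasible directions, and they show that the sufficient condition fails whenever the phase-field evolves. Second, they remove the complementarity condition from their optimal control problem, because with it no feasible point would be regular.

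The question behind the present work is whether the irreversibility constraint is *curved*. A convex set without curvature is called polyhedric, following Mignot [21] and Haraux [13]. This property is the key to both gap-free second order conditions and differentiability of solution maps [3]. We show that the answer depends on the norm. The feasible set is not polyhedric in the space used in [17], but its closure in the energy space $L^2(0,T;H^1(\Omega))$ is polyhedric at every point.

The known criteria do not give this. They cover bounds in Dirichlet spaces and vector lattices, possibly with finitely many additional linear constraints [21, 13, 29], and finitely many pointwise constraints in vector-valued Sobolev spaces [28]. Outside these classes polyhedricity can fail even for simple bounds [9, 26]. Irreversibility imposes a continuum of constraints at each point of $\Omega$, and it has no lattice structure in the required sense. For evolutions, directional derivatives are available for viscous damage models [2], parabolic obstacle problems [8], and scalar or polyhedral sweeping processes [6, 7]. We know of no such result for a time-continuous phase-field fracture model without viscosity or penalization.

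Several ingredients of our proof have precedents. Order-convexity of solution maps is used for sensitivity analysis in [21, 8, 10]. Without the space variable, the projection onto monotone functions is given by a concave majorant, whose directional derivative is computed in [1]. Projections that are subadditive for the order of the cone itself are studied in [24]. Our maximum principle is related to least element theory for complementarity problems [11] and to the link between variational inequalities and Bellman equations in [5]. The applications follow the two-norm method of [19] and the perturbation scheme of [3].

The new results are the following. Theorem 2.3 is a criterion for polyhedricity that needs no lattice structure. Theorem 3.4, our main result, applies it to irreversibility. Theorem 4.6 characterizes quadratic growth in the forward problem under a condition of Hill type, and Theorems 5.3 and 5.4 treat the control problem with complementarity. Strict complementarity is not assumed, and the phase-field may jump in time.

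Section 2 contains the notation and the abstract criterion. Section 3 sets up the fracture model and proves the main theorem. Second order conditions are the subject of Section 4, and optimal control that of Section 5. Section 6 concludes.

## 2 Theory for polyhedric cones in Hilbert spaces

### 2.1 Notation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. It is clamped on a closed set $\Gamma_D\subset\partial\Omega$ of positive length and loaded on $\Gamma_N\subset\partial\Omega\setminus\Gamma_D$. We assume that $\overline\Omega\setminus\Gamma_D$ is regular in the sense of Gröger. Put $I=[0,T]$ and
$$
Q=L^2(\Gamma_N;\mathbb R^2),\qquad V_u=H^1_D(\Omega;\mathbb R^2),\qquad X=H^1(\Omega),\qquad \mathcal H=L^2(I,X).
$$
Given $G_c,\varepsilon>0$, we equip $X$ with the scalar product
$$
(y,\eta)_X=G_c\varepsilon(\nabla y,\nabla \eta)_\Omega+\frac{G_c}{\varepsilon}(y,\eta)_\Omega .
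$$
Here $L^2$ scalar products carry their domain as index. With $y^\pm=\max\{\pm y,0\}$ we have $(y,y^+)_X=\|y^+\|_X^2$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and set
$$
|h|_\infty=\operatorname*{ess\,sup}_{t\in I}\|h(t)\|_1 .
$$
From Section 3 on, $\|\cdot\|$ is the norm of $\mathcal H$. Functions of time are only evaluated outside their exceptional null sets.

### 2.2 An abstract criterion

Let $H$ be a real Hilbert space. The metric projection onto a nonempty closed convex set $S$ is denoted by $P_S$. The dual of a cone $K$ is $K^*=\{y:(y,k)\ge0\text{ for all }k\in K\}$.

**Definition 2.1.** Let $M\subset H$ be closed and convex. The *radial cone* at $y\in M$ is $\mathcal R(M,y)=\{\beta(y'-y):\beta\ge0,\ y'\in M\}$, and the *tangent cone* $\mathcal T(M,y)$ is its closure. The set $M$ is *polyhedric* if
$$
\mathcal T(M,y)\cap\xi^\perp=\overline{\mathcal R(M,y)\cap\xi^\perp}
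$$
for all $y\in M$ and all $\xi\in H$ with $(\xi,\cdot)\le0$ on $M-y$.

**Lemma 2.2.** *Let $z\in H$.*

(a) *If nonempty closed convex sets $S_\sigma$ increase with $\sigma$, and $S$ is the closure of their union, then $P_{S_\sigma}z\to P_Sz$ as $\sigma\to\infty$.*

(b) *If $S$ is closed and convex, $0\in S$, and $(\xi,\cdot)\le0$ on $S$, then $P_S(z+\rho\xi)\to P_{S\cap\xi^\perp}z$ as $\rho\to\infty$.*

*Proof.* It suffices to check two facts: weak cluster points lie in the limit set, and the upper limit of the distances to $z$ is at most the distance from $z$ to that set. Both are clear in (a). In (b), the point $h_\rho=P_S(z+\rho\xi)$ minimizes $\frac12\|h-z\|^2-\rho(\xi,h)$ over $S$. Hence
$$
\tfrac12\|h_\rho-z\|^2+\rho\,|(\xi,h_\rho)|\le\tfrac12\operatorname{dist}(z,S\cap\xi^\perp)^2,
$$
which gives both facts. ∎

The order in the following theorem need not be the one induced by $K$.

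**Theorem 2.3.** *Let $K,D\subset H$ be closed convex cones with $D\cap(-D)=\{0\}$, and write $x\preceq y$ if $y-x\in D$. If*
$$
P_K(x+y)\preceq P_Kx+P_Ky\qquad\text{for all }x,y\in H, \tag{2.1}
$$
*then $K$ is polyhedric.*

*Proof.* Let $v\in K$ and $(\xi,\cdot)\le0$ on $K-v$. Since $K$ is a cone, $(\xi,v)=0$ and $(\xi,\cdot)\le0$ on $K$. Thus $P_K(\rho\xi+\sigma v)=\sigma v$ for all $\rho,\sigma\ge0$. Fix $z\in H$ and define
$$
h(\rho,\sigma)=P_K(z+\rho\xi+\sigma v)-\sigma v=P_{K-\sigma v}(z+\rho\xi).
$$
By (2.1),
$$
h(\rho',\sigma')\preceq h(\rho,\sigma)\qquad\text{whenever }\rho'\ge\rho,\ \sigma'\ge\sigma. \tag{2.2}
$$

The sets $K-\sigma v$ contain $0$ and increase to $\mathcal R(K,v)$. By Lemma 2.2, both iterated limits exist:
$$
h_1=\lim_{\rho\to\infty}\lim_{\sigma\to\infty}h(\rho,\sigma)=P_{\mathcal T(K,v)\cap\xi^\perp}\,z,\qquad
h_2=\lim_{\sigma\to\infty}\lim_{\rho\to\infty}h(\rho,\sigma)=P_{\overline{\mathcal R(K,v)\cap\xi^\perp}}\,z .
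$$
As $D$ is closed, (2.2) gives $h_1\preceq h(\rho,\sigma)$ for all $\rho,\sigma$, and hence $h_1\preceq h_2$. In the same way $h_2\preceq h_1$, so $h_1=h_2$. The two cones have the same projection, and therefore they coincide. ∎

## 3 Phase-field fracture in the energy space

In this section we pose the model of [17] in $\mathcal H$, prove that its feasible set is polyhedric, and derive the KKT system.

### 3.1 Problem statement

Let $\kappa\in(0,1)$, $\mu>0$ and $\lambda>-\frac23\mu$. Denote by $e(u)$ the symmetric gradient, and let $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I_2$. Eliminating the displacement from the energy of [17] gives
$$
E(q,\varphi)=\tfrac12\|1-\varphi\|_X^2+U(q,\varphi),\qquad
U(q,\varphi)=\inf_{u\in V_u}\Big\{\tfrac12(g(\varphi)\mathbb Ce(u),e(u))_\Omega-(q,u)_{\Gamma_N}\Big\},
$$
with $g(\varphi)=(1-\kappa)\varphi^2+\kappa$. The *irreversibility cone* is the closed convex cone
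$$
K=\{v\in\mathcal H:\ 0\le v(s)\le v(t)\text{ for all }s<t\text{ outside a null set}\}.
$$

**Problem 3.1.** Given $q\in C(I,Q)$ and $\varphi_0\in X$ with $0\le\varphi_0\le1$, minimize
$$
F(q,\varphi)=\int_IE(q(t),\varphi(t))\,dt\qquad\text{over }\varphi\in M=\varphi_0-K .
$$

Functions in $X$ may be unbounded, so we modify $g$ outside an arbitrarily large interval containing $[-2,2]$. From now on $g\ge\kappa$ is smooth, nonincreasing on $(-\infty,0]$, and constant near $\pm\infty$.

This is harmless. For $\varphi\in M$ we have $\varphi^+\in M$ and, with either version of $g$,
$$
F(q,\varphi)\ge F(q,\varphi^+)+\tfrac12\|\varphi^-\|^2 .
$$
Thus minimality and quadratic growth at a nonnegative phase-field are decided by competitors with values in $[0,1]$.

### 3.2 The irreversibility cone

Let $\Pi_n$ denote averaging over the $n$ intervals of the uniform partition of $I$. It is an orthogonal projection in $\mathcal H$ and converges strongly to the identity. It maps $K$ into $K$, and by self-adjointness it maps $K^*$ into $K^*$.

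**Lemma 3.2.** (a) *Finite sums of functions $\chi_{(t,T)}\eta$ with $0\le\eta\in X$ are dense in $K$.*

(b) *For each $k\in K$ there are $k_n\to k$ with $k_n\in K$, $k-k_n\in K$ and $|k_n|_\infty<\infty$.*

*Proof.* For (a), use $\Pi_nk$. For (b), integrability of $\|k(\cdot)\|_X^2$ provides $\tau_n\uparrow T$ with $(T-\tau_n)\|k(\tau_n)\|_X^2\to0$. Set $k_n(t)=k(\min\{t,\tau_n\})$. ∎

Smoothing both factors in (a) shows that smooth elements of $K$ vanishing at $t=0$ are dense in $K$. For $\varphi_0\in H^2(\Omega)$, the set $M$ is therefore the closure of the set of feasible phase-fields of [17].

We order $\mathcal H$ by time primitives:
$$
v\preceq\tilde v\quad\Longleftrightarrow\quad\int_t^Tv\,ds\le\int_t^T\tilde v\,ds\ \text{ a.e. in }\Omega,\text{ for all }t\in I .
$$
The corresponding cone $D$ is closed and convex, and $D\cap(-D)=\{0\}$. The next lemma identifies $P_Kz$ as a least element for this order.

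**Lemma 3.3.** *If $z\in\mathcal H$, $\tilde v\in K$ and $\tilde v-z\in K^*$, then $P_Kz\preceq\tilde v$.*

*Proof.* The pair $(\Pi_nz,\Pi_n\tilde v)$ satisfies the same hypotheses. Since $P_K$ is continuous and $D$ is closed, we may assume $z=\Pi_nz$ and $\tilde v=\Pi_n\tilde v$. Then $v=P_Kz$ is a step function too, because $\Pi_nv\in K$ and $\|z-\Pi_nv\|\le\|z-v\|$.

Let $v_1,\dots,v_n$ be the values of $v$, and put $v_0=0$. Define
$$
V_j=\sum_{i=j}^nv_i\quad(0\le j\le n+1),\qquad w_j=v_j-v_{j-1}=2V_j-V_{j-1}-V_{j+1}\ge0\quad(1\le j\le n).
$$
Define $\tilde V_j$, $\tilde w_j$ and $Z_j$ likewise.

Call $y\in X$ a *supersolution* if $(y,\eta)_X\ge0$ for all $\eta\ge0$. Both $v-z$ and $\tilde v-z$ lie in $K^*$. Testing with the functions $\chi_{(t,T)}\eta$ shows that $V_j-Z_j$ and $\tilde V_j-Z_j$ are supersolutions. Moreover, $(v-z,v)_{\mathcal H}=0$ reads $\sum_j(V_j-Z_j,w_j)_X=0$. All terms are nonnegative, so
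$$
(V_j-Z_j,w_j)_X=0,\qquad 1\le j\le n. \tag{3.1}
$$

Put $d_j=V_j-\tilde V_j$. Let $R$ be the element of least norm in
$$
\{y\in X:\ y\ge0,\ y\ge d_j\text{ for all }j\}.
$$
This closed convex set contains $\sum_jd_j^+$. It is stable under adding nonnegative functions, so $R$ is a supersolution. Let $c_j\in[0,1]$ be the smallest nonnegative number with $d_j\le c_jR$. Then $c_0=c_1$ and $c_{n+1}=0$.

Fix $1\le j\le n$, and set $\bar c=\frac12(c_{j-1}+c_{j+1})$ and $y=d_j-\bar cR$. From
$$
2d_j=w_j-\tilde w_j+d_{j-1}+d_{j+1}\le w_j+2\bar cR
$$
we get $0\le2y^+\le w_j$. Since $V_j-Z_j$ is a supersolution, (3.1) implies $(V_j-Z_j,y^+)_X=0$. Consequently
$$
\|y^+\|_X^2=(V_j-Z_j,y^+)_X-(\tilde V_j-Z_j,y^+)_X-\bar c\,(R,y^+)_X\le0 .
$$
Thus $y\le0$, that is, $c_j\le\frac12(c_{j-1}+c_{j+1})$.

The sequence $(c_j)$ is convex and starts with $c_0=c_1$, so it is nondecreasing. As $c_{n+1}=0$, it vanishes. Hence $V_j\le\tilde V_j$ for all $j$. The primitives are piecewise affine in time, and the claim follows. ∎

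**Theorem 3.4.** *The cone $K$ and the feasible set $M$ are polyhedric in $\mathcal H=L^2(I,H^1(\Omega))$.*

*Proof.* For $x,y\in\mathcal H$, the function $\tilde v=P_Kx+P_Ky$ belongs to $K$, and $\tilde v-(x+y)\in K^*$. Lemma 3.3 gives (2.1), so Theorem 2.3 applies. The isometry $v\mapsto\varphi_0-v$ carries the result to $M$. ∎

**Remark 3.5.** The proof only needs $X$ to be a Hilbert space and a vector lattice with closed positive cone, such that $(y,y^+)_X\ge\|y^+\|_X^2$. It covers every space dimension and every symmetric Dirichlet space. Formally, Lemma 3.3 is the comparison principle for the Bellman equation $\min\{A_X(V-Z),-\partial_t^2V\}=0$, where $A_X$ is the Riesz map of $X$.

Neither $K$ nor $K^*$ is the positive cone of a lattice order on $\mathcal H$, since neither spans $\mathcal H$. For $v\in K-K$, the function $t\mapsto\int_\Omega v(t)\,dx$ has locally bounded variation. For $v\in K^*-K^*$, the distribution $A_X\int_Iv\,dt$ is a Radon measure in $\Omega$.

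After time discretization, $K$ becomes a multiple membrane constraint [27]. It is then a product of positive cones in the increments, and hence polyhedric by [21]. Polyhedricity does not pass to limits, as polygons inscribed in a disc show. Part (a) below shows that the limit even has active constraints that are inactive on every time grid. Part (b) transfers a phenomenon known for plates [26].

**Proposition 3.6.** (a) *There is $v\in K\cap C^1(I\times\overline\Omega)$ that is strictly increasing in $t$ for every $x$, and yet $\mathcal T(K,v)\ne\mathcal H$.*

(b) *For $\varphi_0\in H^2(\Omega)$, the set $\{\varphi(0)=\varphi_0,\ \dot\varphi\le0\}$ is not polyhedric in $H^1(I,H^2(\Omega))$.*

*Proof.* (a) Take $0\le\zeta\in C_c^\infty((0,T)\times\Omega)$ and a compact nowhere dense set $S\subset\mathbb R$ such that $\chi=\chi_S(t-x_1)$ satisfies $\iint\chi\zeta>0$. Put
$$
v(t,x)=\int_0^t\operatorname{dist}(s-x_1,S)\,ds .
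$$
Since $(\partial_t+\partial_1)\chi=0$ in distributions, every $h\in C^1(I\times\overline\Omega)$ satisfies
$$
\ell(h):=\iint\chi\zeta\,\partial_th=-\iint\chi\,\big(\zeta\,\partial_1h+h\,(\partial_t+\partial_1)\zeta\big).
$$
So $\ell$ extends to a bounded functional on $\mathcal H$. It is nonzero at $h=t$, nonnegative on $K$, and zero at $v$. Hence $\mathcal T(K,v)\subset\{\ell\ge0\}$.

(b) The map $\varphi\mapsto-\dot\varphi$ identifies the set with $\{w\ge0\}\subset L^2(I,H^2(\Omega))$. After a translation, $\Omega$ contains a closed square with midline $\Sigma\subset\{x_1=0\}$. At $w=x_1^2$ consider the normal functional $h\mapsto-\int_I\int_\Sigma h$. The direction
$$
x_1=\lim_{s\downarrow0}\frac{(x_1+s)^2-x_1^2}{2s}
$$
is tangent and lies in its kernel. A radial direction $h$ in the kernel satisfies $h\ge-\beta x_1^2$ and vanishes on $I\times\Sigma$. Hence $\partial_1h=0$ on $I\times\Sigma$. This condition is closed in $L^2(I,H^2(\Omega))$, and $x_1$ violates it. ∎

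### 3.3 Derivatives and KKT system

Primes denote derivatives with respect to $\varphi$. The forms $F'$ and $F''$ are the time integrals of $E'$ and $E''$.

**Lemma 3.7.** *The function $U$ is continuous on $Q\times L^1(\Omega)$ and of class $C^2$ on $Q\times L^r(\Omega)$ for some $r\in[12,\infty)$. For $q$ in a bounded set, $U$ and its first two derivatives in $(q,\varphi)$ are bounded and Lipschitz in the latter space. Moreover,*
$$
|U''(q,\varphi)(\eta,\eta)|\le c_0\|q\|_Q^2\|\eta\|_X^2,\qquad E''(q,\varphi)(\eta,\eta)\ge\tfrac12\|\eta\|_X^2-c\|\eta\|_1^2, \tag{3.2}
$$
$$
\big|F(q,\varphi+h)-F(q,\varphi)-F'h-\tfrac12F''(h,h)\big|\le c\,|h|_\infty^{2/(r-1)}\|h\|^2, \tag{3.3}
$$
*where $c_0$ is independent of $q$ and $\varphi$, and $c$ depends only on a bound for the load.*

*Proof.* Let $A(\varphi)u=(g(\varphi)\mathbb Ce(u),e(\cdot))_\Omega$. We use the following result of Herzog, Meyer and Wachsmuth [15]. There is $p\in(2,4]$ such that, for $s\in[2,p]$ and all measurable $\varphi$, the operator $A(\varphi):W_D^{1,s}\to(W_D^{1,s'})^*$ has an inverse bounded independently of $\varphi$. By the trace theorem, $Q\hookrightarrow(W_D^{1,p'})^*$.

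We have $U=-\frac12\langle q,A(\varphi)^{-1}q\rangle$. With $u_i=A(\varphi_i)^{-1}q$,
$$
U(q,\varphi_1)-U(q,\varphi_2)=\tfrac12\big((g(\varphi_1)-g(\varphi_2))\mathbb Ce(u_1),e(u_2)\big)_\Omega .
$$
As $g$ is bounded and Lipschitz, this gives continuity on $Q\times L^1$.

On $Q\times L^\infty$ the function $U$ is smooth. Its $\varphi$-derivative of order $j\le3$ in directions $\eta_1,\dots,\eta_j$ is a linear combination of terms
$$
\langle q,A^{-1}A_1A^{-1}\cdots A_mA^{-1}q\rangle .
$$
The coefficient of each $A_i$ is a derivative of $g$ times some of the directions, and each direction occurs exactly once. Define $r$ by $3/r=1/2-1/p$. Hölder's inequality bounds each term by $c\|q\|_Q^2\prod_i\|\eta_i\|_r$. Since $U$ is quadratic in $q$, all its derivatives up to order three are bounded in the norm of $Q\times L^r$ for bounded $q$. The assertions on $Q\times L^r$ follow by density.

Finally, the Gagliardo–Nirenberg inequality $\|\eta\|_r\le c\|\eta\|_1^{1/r}\|\eta\|_X^{1-1/r}$ gives (3.2). The Taylor remainder of $U$ is at most
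$$
c\min\{\|\eta\|_r^2,\|\eta\|_r^3\}\le c\|\eta\|_r^{2r/(r-1)}\le c\|\eta\|_1^{2/(r-1)}\|\eta\|_X^2,
$$
which gives (3.3). ∎

Let $u=A(\varphi)^{-1}q$, and let $u'\eta\in V_u$ solve $A(\varphi)(u'\eta)=-(g'(\varphi)\eta\,\mathbb Ce(u),e(\cdot))_\Omega$. Then
$$
\begin{aligned}
U'\eta&=\tfrac12(g'(\varphi)\eta\,\mathbb Ce(u),e(u))_\Omega,\qquad\qquad \partial_qU'(k,\eta)=-(k,u'\eta)_{\Gamma_N},\\
U''(\eta,\eta)&=\tfrac12(g''(\varphi)\eta^2\mathbb Ce(u),e(u))_\Omega-(g(\varphi)\mathbb Ce(u'\eta),e(u'\eta))_\Omega .
\end{aligned}
$$
In particular, $F''$ is the Hessian of [17] minimized over the displacement direction.

**Definition 3.8.** A function $\bar\varphi\in M$ is a *KKT point* if $F'(q,\bar\varphi)(\varphi-\bar\varphi)\ge0$ for all $\varphi\in M$. It is a *local minimizer with constant $\gamma\ge0$* if, for some $\delta>0$,
$$
F(q,\varphi)\ge F(q,\bar\varphi)+\tfrac\gamma2\|\varphi-\bar\varphi\|^2\qquad\text{on }M_\delta=\{\varphi\in M:|\varphi-\bar\varphi|_\infty\le\delta\}. \tag{3.4}
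$$
For $\gamma>0$ we speak of *quadratic growth*.

**Proposition 3.9.** *A function $\bar\varphi\in M$ is a KKT point if and only if*
$$
l(t):=-\int_t^TE'(q(s),\bar\varphi(s))\,ds\ge0\ \text{ in }X^*\text{ for all }t\in I, \tag{KKT 1}
$$
$$
F'(q,\bar\varphi)(\varphi_0-\bar\varphi)=0 . \tag{KKT 2}
$$
*Every local minimizer is a KKT point, and every KKT point satisfies $0\le\bar\varphi\le1$.*

*Proof.* Since $K$ is a cone, the variational inequality amounts to (KKT 2) together with $F'\le0$ on $K$. By Lemma 3.2(a), the latter is (KKT 1).

At a local minimizer, the directions $-\chi_{(t,T)}\eta$ give (KKT 1). The directions $\pm k_n$ from Lemma 3.2(b), with $k=\varphi_0-\bar\varphi$, give (KKT 2). Finally, testing with $\varphi=\bar\varphi^+$ yields $0\le F'\bar\varphi^-\le-\|\bar\varphi^-\|^2$. ∎

For a KKT point in the sense of [17], integration by parts identifies $l$ with the multiplier $l_2$ used there. It turns (KKT 2) into the complementarity condition $\int_I\langle l,\dot{\bar\varphi}\rangle\,dt=0$. For data as in Problem 3.1, such points are thus KKT points in our sense. For them, (3.4) implies local minimality in the space of [17].

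## 4 Second order optimality conditions

Fix $q\in C(I,Q)$ and a KKT point $\bar\varphi$. We abbreviate $F'=F'(q,\bar\varphi)$, $b=F''(q,\bar\varphi)$ and $\mathcal T=\mathcal T(M,\bar\varphi)$. The critical cone and its bounded radial part are
$$
\mathcal C=\{h\in\mathcal T:F'h=0\},\qquad\mathcal C_0=\{h\in\mathcal R(M,\bar\varphi):F'h=0,\ |h|_\infty<\infty\}.
$$
The cone $\mathcal C_0$ corresponds to the one in the necessary condition of [17].

### 4.1 Necessary conditions

**Proposition 4.1.** *The cone $\mathcal C_0$ is dense in $\mathcal C$. If $\bar\varphi$ is a local minimizer with constant $\gamma\ge0$, then $b(h,h)\ge\gamma\|h\|^2$ for all $h\in\mathcal C$.*

*Proof.* By Theorem 3.4 it suffices to approximate a radial direction $h=\beta(\varphi_0-\bar\varphi)-k$ with $k\in K$ and $F'h=0$. By (KKT 2), $F'k=0$. Take $k_n$ from Lemma 3.2(b). The numbers $F'k_n$ and $F'(k-k_n)$ are nonpositive and sum to zero, so both vanish. Hence $\beta(\varphi_0-\bar\varphi)-k_n\in\mathcal C_0$, and these directions converge to $h$.

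For $h\in\mathcal C_0$, insert $\bar\varphi+sh$ into (3.4), apply (3.3), and let $s\downarrow0$. Density gives the inequality on $\mathcal C$. ∎

The critical cone contains directions that advance the damage at some points and delay it at others. They need not be radial, and they give a condition that is pointwise in time.

**Corollary 4.2.** *Let $\bar\varphi\in H^1(I,X)$ be a local minimizer with constant $\gamma\ge0$. For a.e. $t$ and every $\eta=\zeta\dot{\bar\varphi}(t)$ with $\zeta\in C^1(\overline\Omega)$,*
$$
E''(q(t),\bar\varphi(t))(\eta,\eta)\ge\gamma\|\eta\|_X^2 .
$$

*Proof.* Let $\theta\in C_c^\infty(0,T)$ and first let $0\le\zeta\le1$. For small $s$ of either sign, the function $\zeta\bar\varphi(t+s\theta(t))+(1-\zeta)\bar\varphi(t)$ belongs to $M$. Differentiating at $s=0$ gives
$$
\theta\zeta\dot{\bar\varphi}\in\mathcal T\cap(-\mathcal T)\subset\mathcal C .
$$
By linearity this holds for every $\zeta$. Apply Proposition 4.1 with arbitrary $\theta$ and with $\zeta$ from a countable dense set. ∎

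### 4.2 Sufficient conditions

The lower order part of $b$ is compact in space but not in time. We recover compactness from monotonicity where $\bar\varphi$ rests, and from a pointwise condition where it moves.

Being monotone and bounded, $\bar\varphi$ has one-sided limits $\bar\varphi(t\pm)$ in $L^r(\Omega)$. Extend it by $\varphi_0$ for $t<0$ and by $\bar\varphi(T-)$ for $t>T$. Define, up to null sets,
$$
N(t,\tau)=\{x:\bar\varphi((t-\tau)+,x)=\bar\varphi((t+\tau)-,x)\},\qquad N_t=\bigcup_{j\in\mathbb N}N(t,1/j).
$$
Thus $\Omega\setminus N_t$ is the zone that is being damaged at time $t$. Put
$$
X_t=\{\eta\in X:\eta=0\text{ a.e. in }N_t\}\quad(t<T),\qquad X_T=\{\eta\in X:\eta\le0\text{ a.e. in }N_T\}.
$$

**Definition 4.3.** Condition (H) holds if, for all $t\in I$ and each one-sided limit taken within $I$,
$$
E''(q(t),\bar\varphi(t\pm))(\eta,\eta)>0\qquad\text{for all }\eta\in X_t\setminus\{0\}. \tag{H}
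$$

This is a version of Hill's non-bifurcation criterion [16], which is used for gradient damage in [25]. By Corollary 4.2, a weaker form of it is necessary for local minimizers in $H^1(I,X)$.

**Lemma 4.4.** *Let $J=(t_1,t_2)$ and let $N\subset\Omega$ be measurable. Suppose that $h_n\rightharpoonup h$ in $L^2(J,X)$ and that each $h_n$ is nonincreasing in time on $J\times N$. Then $h_n(t)\to h(t)$ in $L^1(N)$ for a.e. $t$. For each $\tau>0$, the integrals $\int_Nh_n(t)^+dx$ are uniformly bounded for $t>t_1+\tau$, and the integrals $\int_Nh_n(t)^-dx$ for $t<t_2-\tau$.*

*Proof.* On $N$, the function $h_n(t)$ lies below the mean of $h_n$ over $(t-\tau,t)$ and above its mean over $(t,t+\tau)$. These means are bounded in $X$ by $c\tau^{-1/2}$. By Rellich's theorem they converge in $L^1(\Omega)$ to the means of $h$. At a Lebesgue point of $h$, let first $n\to\infty$ and then $\tau\to0$. ∎

**Lemma 4.5.** *Under* (H) *there is $\gamma_0>0$ such that every sequence $h_n\in\mathcal T$ with $h_n\rightharpoonup h$ satisfies*
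$$
b(h_n,h_n)\ge b(h,h)+\gamma_0\|h_n-h\|^2-o(1).
$$

*Proof.* Fix $t_0\in I$. Let $\nu(\eta)=|\eta|$ if $t_0<T$, and $\nu(\eta)=\eta^+$ if $t_0=T$. We claim that for all large $j$ and all $\eta\in X$,
$$
E''(q(t_0),\bar\varphi(t_0\pm))(\eta,\eta)\ge\frac2j\|\eta\|_X^2-j\Big(\int_{N(t_0,1/j)}\nu(\eta)\,dx\Big)^2. \tag{4.1}
$$
Otherwise there are unit vectors $\eta_j$ violating (4.1) for one fixed sign. A subsequence converges to some $\eta$, weakly in $X$ and strongly in $L^r$. The integrals in (4.1) tend to zero and the sets increase with $j$, so $\eta\in X_{t_0}$. Moreover $1+U''(\eta,\eta)\le0$. Thus $\eta\ne0$ and $E''(\eta,\eta)\le0$, contrary to (H).

Fix such a $j$, with $t_0+1/j<T$ if $t_0<T$, and put $N=N(t_0,1/j)$. By Lemma 3.7 there is $\tau<1/j$ such that
$$
E''(q(t),\bar\varphi(t))(\eta,\eta)\ge\frac1j\|\eta\|_X^2-j\Big(\int_N\nu(\eta)\,dx\Big)^2 \tag{4.2}
$$
for a.e. $t\in I_0=I\cap(t_0-\tau,t_0+\tau)$.

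Extend all directions by zero for $t<0$, and let $J=(t_0-1/j,\min\{t_0+1/j,T\})$. Since $\bar\varphi$ is constant in time on $J\times N$, radial directions are nonincreasing there. So are their limits. By Lemma 4.4, $\int_N\nu(h_n(t)-h(t))\,dx$ tends to zero for a.e. $t\in I_0$ and is bounded there by $c+\|h(t)\|_1$. It therefore tends to zero in $L^2(I_0)$.

Cover $I$ by finitely many sets $I_0$ and integrate (4.2) over a subordinate partition. This yields $b(h_n-h,h_n-h)\ge\gamma_0\|h_n-h\|^2-o(1)$. Since $b(h,h_n-h)\to0$, the lemma follows. ∎

**Theorem 4.6.** *Let $\bar\varphi$ be a KKT point satisfying* (H). *The following are equivalent.*

(i) *$\bar\varphi$ is a local minimizer with quadratic growth.*

(ii) *There is $\gamma>0$ with $b(h,h)\ge\gamma\|h\|^2$ for all $h\in\mathcal C_0$.*

(iii) *$b(h,h)>0$ for all $h\in\mathcal C\setminus\{0\}$.*

(iv) *There are $\beta,\gamma>0$ with $b(h,h)\ge\gamma\|h\|^2$ for all $h\in\mathcal T$ satisfying $F'h\le\beta\|h\|$.*

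*Condition* (H) *is used only for* (iii)⇒(iv).

*Proof.* Proposition 4.1 gives (i)⇒(ii)⇒(iii).

Assume (iii) and suppose that (iv) fails. Then there are unit vectors $h_n\in\mathcal T$ with $0\le F'h_n\le1/n$ and $b(h_n,h_n)\le1/n$. Along a subsequence $h_n\rightharpoonup h\in\mathcal C$. Lemma 4.5 gives
$$
b(h,h)+\gamma_0\limsup_n\|h_n-h\|^2\le0 .
$$
By (iii), $h=0$ and $h_n\to0$, a contradiction.

Assume (iv), and let $h=\varphi-\bar\varphi$ with $\varphi\in M_\delta$. If $F'h\le\beta\|h\|$, then $F'h+\frac12b(h,h)\ge\frac\gamma2\|h\|^2$. Otherwise (3.2) gives
$$
F'h+\tfrac12b(h,h)\ge\beta\|h\|+\tfrac14\|h\|^2-c\,\delta\|h\|\ge\tfrac14\|h\|^2
$$
for small $\delta$. In both cases the remainder in (3.3) is absorbed for small $\delta$, which proves (i). ∎

Condition (iv) is the sufficient condition considered in [17], now measured in the energy norm. In this norm it can be satisfied.

**Remark 4.7.** If $c_0\|q(t)\|_Q^2\le\frac12$ on $I$, then $F$ is strongly convex by (3.2). For every $\varphi_0$ there is then exactly one KKT point, and (H) and (i)–(iv) hold.

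The conditions do not require convexity. Take $\lambda=0$, $\kappa<\frac34$ and $\varphi_0=1$. Let the unit square be clamped on the left and pulled on the right by $q(t)=(a(t)\sigma,0)$, with $\sigma>0$ small. Let $a$ be Lipschitz with $|a(0)|,|a(T)|\le1$, and suppose that $\int_t^T(1-a^2)\,ds$ vanishes at $t=0$ and is positive on $(0,T)$.

Constant phase-fields have constant strain, and $U=-a^2\sigma^2/(4\mu g(\varphi))$. The static minimizer $\bar\varphi$ for $a=1$ is therefore a constant close to one, and
$$
E'(q(t),\bar\varphi)\eta=c_*(a(t)^2-1)\int_\Omega\eta\,dx\qquad\text{with }c_*>0 .
$$
So $\bar\varphi$ is a KKT point. Directions in $\mathcal C_0$, and hence in $\mathcal C$, are constant in time, and $b$ is coercive on such directions. Condition (H) holds because $X_t=\{0\}$ for $0<t<T$ and the load is small at both ends. But $a$ may contain an arbitrarily high short pulse, during which $E''(q(t),\bar\varphi)(1,1)<0$.

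## 5 Upper level problem with complementarity constraint

We now treat the control problem of [17] with the complementarity condition restored.

### 5.1 Problem statement

Loads are taken from $W=W^{1,1}(I,Q)\subset C(I,Q)$.

**Problem 5.1.** Given $\varphi_d\in L^2(\Omega)$, $q_r\in Q$ and $\alpha>0$, minimize
$$
\mathcal J(q,\varphi)=\frac12\int_I\big(\|\varphi(t)-\varphi_d\|_2^2+\alpha\|q(t)-q_r\|_Q^2\big)\,dt
$$
over all $(q,\varphi)\in W\times M$ that satisfy (KKT 1) and (KKT 2).

Local solutions are understood in $W\times\mathcal H$. This includes local solutions for the weaker $L^2(I,Q)$ topology on the loads.

### 5.2 Derivatives with respect to the load

Let $\bar q,k\in W$ and $q_s=\bar q+sk$ for $s>0$. Let $\bar\varphi$ be a local minimizer for $\bar q$ with quadratic growth, and choose $\gamma,\delta>0$ so that (3.4) holds on $M_{2\delta}$. We use the notation of Section 4 at $(\bar q,\bar\varphi)$. By Lemma 3.7,
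$$
\begin{aligned}
F(q_s,\bar\varphi+h)-F(q_s,\bar\varphi)={}&F(\bar q,\bar\varphi+h)-F(\bar q,\bar\varphi)-s\,(k,u'h)_{I\times\Gamma_N}\\
&+O\big(s\|h\|(s+\|h\|)\big).
\end{aligned} \tag{5.1}
$$

**Lemma 5.2.** *The functional $F(q_s,\cdot)$ has a minimizer $\varphi_s$ on $M_\delta$. As $s\downarrow0$, every choice of minimizers satisfies*
$$
\|\varphi_s-\bar\varphi\|\le cs,\qquad|\varphi_s-\bar\varphi|_\infty\to0 .
$$
*In particular, $\varphi_s$ is a local minimizer and a KKT point for $q_s$ when $s$ is small.*

*Proof.* The set $M_\delta$ is closed and convex, and $F(q_s,\cdot)$ is coercive. By Lemma 4.4 with $N=\Omega$, Lemma 3.7 and dominated convergence, $\int_IU\,dt$ is weakly sequentially continuous on $M$. So a minimizer exists. The Lipschitz bound follows from (3.4) and (5.1).

Suppose that uniform convergence fails. Then there are $\rho\in(0,\delta/4)$, a sequence $s\to0$, and distinct times $t_s$ with $\|\varphi_s(t_s)-\bar\varphi(t_s)\|_1>4\rho$. Along a subsequence, $\varphi_s(t)\to\bar\varphi(t)$ in $X$ for a.e. $t$, and $t_s\to t_*$ strictly from one side. Assume first that $t_s<t_*$. We locate the excursion of $\varphi_s$, show that it costs energy, and remove it by a time shift.

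*Step 1: location.* Put $\psi_*=\bar\varphi(t_*-)$. By monotonicity, the times $t<t_*$ with
$$
\int_\Omega\varphi_s(t)\,dx<\int_\Omega\psi_*\,dx-\rho
$$
form, up to a null set, an interval $J_s=(t_*-\tau_s,t_*)$. Almost everywhere convergence gives $\tau_s\to0$.

Let $t_0<t_*$ be any time of convergence with $\|\bar\varphi(t_0)-\psi_*\|_1\le\rho$. For $t\in[t_0,t_*-\tau_s)$ and $t'\in[t_0,t_*)$, monotonicity yields
$$
\begin{aligned}
\|\varphi_s(t)-\bar\varphi(t')\|_1&\le\int_\Omega(\varphi_s(t_0)-\varphi_s(t))\,dx+\|\varphi_s(t_0)-\bar\varphi(t_0)\|_1+\int_\Omega(\bar\varphi(t_0)-\bar\varphi(t'))\,dx\\
&\le3\rho+o(1).
\end{aligned} \tag{5.2}
$$
Hence $t_s\ge t_*-\tau_s$, and so $\tau_s>0$, for small $s$.

*Step 2: cost.* Let
$$
e_*=\operatorname*{ess\,liminf}_{t\uparrow t_*}E(\bar q(t),\bar\varphi(t))\in(-\infty,\infty],\qquad\omega=\frac{\gamma\rho^2}{2c_1^2},
$$
where $\|\cdot\|_1\le c_1\|\cdot\|_X$. We claim that
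$$
\liminf_{s\to0}\ \operatorname*{ess\,inf}_{t\in J_s}E(q_s(t),\varphi_s(t))\ge e_*+\omega. \tag{5.3}
$$
Take a subsequence and times $t_s'\in J_s$ along which the energies have a finite limit. We may assume $\varphi_s(t_s')\rightharpoonup\psi$ in $X$. Then
$$
\psi\le\psi_*,\qquad\psi\ge\bar\varphi(t)\ \text{ for a.e. }t\in(t_*,T),\qquad\rho\le\|\psi-\psi_*\|_1\le\delta .
$$
For small $\tau$, replacing $\bar\varphi$ by $\psi$ on $(t_*-\tau,t_*)$ therefore gives an element of $M_{2\delta}$. By (3.4),
$$
\int_{t_*-\tau}^{t_*}\big(E(\bar q(t),\psi)-E(\bar q(t),\bar\varphi(t))\big)\,dt\ge\tau\omega .
$$
Dividing by $\tau$ and letting $\tau\to0$ gives $E(\bar q(t_*),\psi)\ge e_*+\omega$. Weak lower semicontinuity proves (5.3).

*Step 3: removal.* Let $c_2$ be a Lipschitz constant of $U$ in $q$ on the range of the loads. By the definition of $e_*$, we can choose $t_0$ in Step 1 such that
$$
e_0:=E(\bar q(t_0),\bar\varphi(t_0))+c_2\int_{t_0}^{t_*}\|\dot{\bar q}\|_Q\,dt<e_*+\omega .
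$$
Define $\tilde\varphi_s(t)=\varphi_s(\max\{t_0,t-\tau_s\})$ on $(t_0,t_*)$, and $\tilde\varphi_s=\varphi_s$ elsewhere. By (5.2), $\tilde\varphi_s\in M_\delta$ for small $s$. Moreover,
$$
\begin{aligned}
F(q_s,\tilde\varphi_s)-F(q_s,\varphi_s)\le{}&\int_{t_0}^{t_0+\tau_s}E(q_s(t),\varphi_s(t_0))\,dt+c_2\int_{t_0}^{t_*-\tau_s}\|q_s(t+\tau_s)-q_s(t)\|_Q\,dt\\
&-\int_{J_s}E(q_s(t),\varphi_s(t))\,dt .
\end{aligned}
$$
The first two terms together are at most $\tau_s(e_0+o(1))$. By (5.3), the right-hand side is negative for small $s$. This contradicts the minimality of $\varphi_s$.

If $t_s>t_*$, the argument is mirrored. Take $\psi_*=\bar\varphi(t_*+)$ and $t_0>t_*$. Define $J_s=(t_*,t_*+\tau_s)$ by $\int_\Omega\varphi_s(t)\,dx>\int_\Omega\psi_*\,dx+\rho$, and use $\varphi_s(\min\{t_0,t+\tau_s\})$ on $(t_*,t_0)$. In Step 2 the limit then satisfies $\psi_*\le\psi\le\varphi_0$ and $\psi\le\bar\varphi(t)$ for a.e. $t<t_*$, so it is again admissible. ∎

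**Theorem 5.3.** *Let $\bar q,k\in W$, and let $\bar\varphi$ be a KKT point satisfying* (H) *and* (iii). *With $\varphi_s$ from Lemma 5.2, every sequence $s\downarrow0$ has a subsequence along which $(\varphi_s-\bar\varphi)/s$ converges strongly in $\mathcal H$ to a solution of*
$$
\min_{h\in\mathcal C}\ \Lambda(h),\qquad\Lambda(h)=\tfrac12b(h,h)-(k,u'h)_{I\times\Gamma_N}. \tag{5.4}
$$
*If $b$ is positive definite on $\mathcal C-\mathcal C$, then* (5.4) *has a unique solution $h(k)$, and*
$$
\varphi_s=\bar\varphi+s\,h(k)+o(s)\qquad\text{in }\mathcal H .
$$

*Proof.* Theorem 4.6 gives quadratic growth, so Lemma 5.2 applies. The quotients $h_s=(\varphi_s-\bar\varphi)/s\in\mathcal T$ are bounded, and $|sh_s|_\infty\to0$.

For $\tilde h\in\mathcal C_0$ we have $\bar\varphi+s\tilde h\in M_\delta$ when $s$ is small. Minimality, (5.1) and (3.3) give
$$
s^{-1}F'h_s+\Lambda(h_s)\le\Lambda(\tilde h)+o(1).
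$$
Since $F'h_s\ge0$, it follows that $F'h_s=O(s)$. Hence $h_s\rightharpoonup h\in\mathcal C$ along a subsequence. By Lemma 4.5 and Proposition 4.1,
$$
\Lambda(h)+\frac{\gamma_0}2\limsup_s\|h_s-h\|^2\le\inf_{\mathcal C_0}\Lambda=\inf_{\mathcal C}\Lambda .
$$
So $h$ solves (5.4), and the convergence is strong. Under the last hypothesis, $\Lambda$ is strictly convex on $\mathcal C$, which gives uniqueness and convergence of the whole family. ∎

### 5.3 Optimality conditions

Put $\mathcal S=\overline{\mathcal C-\mathcal C}$ and $\mathcal S_0=\mathcal C\cap(-\mathcal C)$.

**Theorem 5.4.** *Let $(\bar q,\bar\varphi)$ be a local solution of Problem 5.1. Assume* (H), *and let $b$ be coercive on $\mathcal S$. Then*
$$
\alpha(\bar q-q_r,k)_{I\times\Gamma_N}+(\bar\varphi-\varphi_d,h(k))_{I\times\Omega}\ge0\qquad\text{for all }k\in W. \tag{5.5}
$$
*Moreover, there are an adjoint state $p\in\mathcal S$ and a multiplier $\pi\in\mathcal H^*$ such that*
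$$
\begin{aligned}
b(p,\cdot)+\pi&=(\bar\varphi-\varphi_d,\cdot)_{I\times\Omega}&&\text{in }\mathcal H^*,\\
\alpha(\bar q-q_r)+u'p&=0&&\text{on }I\times\Gamma_N,\\
\pi|_{\mathcal S_0}=0,\qquad\langle\pi,p\rangle&\ge0 .
\end{aligned} \tag{5.6}
$$

*Proof.* By Lemma 5.2, the pairs $(q_s,\varphi_s)$ are feasible and converge to $(\bar q,\bar\varphi)$. Theorem 5.3 then gives (5.5).

Equip $\mathcal S$ with the scalar product $b$. Let $y,y_k\in\mathcal S$ represent the functionals $(\bar\varphi-\varphi_d,\cdot)_{I\times\Omega}$ and $(k,u'\,\cdot)_{I\times\Gamma_N}$. By (5.4), $h(k)$ is the projection of $y_k$ onto $\mathcal C$. The residual is orthogonal to $\mathcal S_0$ and to $h(k)$. So $h(k)$ is also the orthogonal projection of $y_k$ onto the subspace $\mathcal S_0+\mathbb Rh(k)$.

Let $p_k$ be the projection of $y$ onto this subspace. Then
$$
(\bar\varphi-\varphi_d,h(k))_{I\times\Omega}=b(y,h(k))=b(p_k,y_k)=(k,u'p_k)_{I\times\Gamma_N}, \tag{5.7}
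$$
and $p_k$ belongs to
$$
\mathcal P=\{p\in\mathcal S:\ b(y-p,\cdot)=0\text{ on }\mathcal S_0,\ \ b(y-p,p)\ge0\}.
$$
This set is the intersection of a closed ball with a closed affine subspace. Its image under $p\mapsto\alpha(\bar q-q_r)+u'p|_{\Gamma_N}$ is thus convex and weakly compact in $L^2(I,Q)$.

Suppose that the image does not contain zero. Then some $k\in L^2(I,Q)$ has uniformly negative scalar product with all its elements. By density we can take $k\in W$, which contradicts (5.5) and (5.7). Hence some $p\in\mathcal P$ satisfies the second line of (5.6). Define $\pi$ by the first line. The third line then expresses $p\in\mathcal P$. ∎

System (5.6) is a stationarity system of C-type. If $\mathcal C$ is a subspace, which is the appropriate form of strict complementarity, then $\mathcal S=\mathcal S_0$. In that case $h(k)$ is linear in $k$, and $p$ is the unique solution of a linear adjoint equation on $\mathcal S$.

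## 6 Conclusions

The irreversibility constraint of the space-time fracture model is polyhedric in the energy space, at every feasible point and without any assumption on the active set. The reason is a maximum principle for time primitives, which makes the metric projection subadditive. Under condition (H), this closes the gap between necessary and sufficient conditions for quadratic growth. With coercivity on the span of the critical cone, it also allows the complementarity condition to be kept in the control problem.

The applications have limits. They require continuous loads in Section 4 and absolutely continuous loads in Section 5. Condition (H) is assumed at every time, whereas only a weaker almost everywhere version is shown to be necessary. We do not claim strong stationarity for boundary controls. Finally, the results concern the time-integrated model of [17] and make no assertion about rate-independent quasi-static evolutions.
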